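# A First-Return Criterion for Chaotic Relaxation with Random Updates and Global Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strikwerda showed that basing each update of a chaotic relaxation on a single past state does not weaken the Chazan–Miranker condition $\rho(|B|)<1$. We study this restriction when the updated component is drawn uniformly at random, after an adversary who knows the past has chosen the state. Let $B$ be a normal $N\times N$ matrix whose powers have off-diagonal entries of relative size at most $\eta$, and let the delay bound lie between $CN$ and $e^{c/\eta}$. Outside a fixed margin around the thresholds, the iteration converges in mean square against every such adversary if and only if $\rho(B)<1$ and, at every index, the absolute values of the first-return sums of $B$ add up to less than 1. Without the single-state restriction, delays of order $N^2\log N$ already restore the Chazan–Miranker threshold.

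## 1. Introduction.

Chazan and Miranker [6] proved that relaxation of $x=Bx+d$ converges for all orders of updating and all bounded delays exactly when $\rho(|B|)<1$. Strikwerda [11] considered a global memory, in which all the data for one update come from one past state, and found the same condition. His divergent process assembles prescribed states one component at a time, so it relies on control of the order of the updates.

We ask what a global memory is worth when that control is removed. The component is drawn at random, while the delays remain with an adversary who sees everything that has happened. For normal matrices whose powers have small off-diagonal entries, we find a new condition for convergence. It lies strictly between those of Jacobi and of Chazan and Miranker. Up to a fixed margin, it is necessary and sufficient over a range of delays that begins at a constant number of sweeps and can extend exponentially far. There are symmetric matrices for which a global memory raises the tolerable delay from $O(N^2\log N)$ to at least $e^{c\sqrt N}$. We also give a sufficient condition and a necessary condition that require no normality.

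Random updates have been studied before, mostly with delays that cannot react to them. Strikwerda [12] made both the components and the delays random. Avron, Druinsky and Gupta [1], and Carson and Ma [5], prove rates for positive definite systems when the delays are independent of the random choices. Cheung, Cole and Tao [7] remove this independence for coordinate descent. They obtain linear speedup for delays of order $\sqrt N$ without consistent reads, matching what was known with consistent reads. The methods in [1] and [7] add a correction to the current value, whereas the iteration of [6] and [11] overwrites it, and our results concern the latter. Drawing the index after the read is the convention of Leblond, Pedregosa and Lacoste-Julien [10]. We know of no earlier exact criterion, or exponential separation of the two memory models, for adaptively chosen delays.

Section 2 describes the model and states the results. Sections 3 and 4 prove the general conditions, Section 5 proves the main theorem, and Section 6 discusses the range of delays.

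## 2. Chaotic Relaxation with Random Updates.

We consider $(I-B)x=d$, where $B$ is a real $N\times N$ matrix, $N\ge2$, and $I-B$ is nonsingular. Absolute values and inequalities are taken entrywise. We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_\infty$ for the largest absolute row sum, $e_\ell$ for the unit vectors, and $\mathbf 1$ for their sum. Set $q=1-1/N$. Throughout, $0<\delta<1$, and $c$ and $C$ denote positive constants depending only on $\delta$.

Given an update function $u$ and a shift function $s$, the error $y^\nu=x^\nu-x^*$ obeys
$$
y^{\nu+1}_\ell=\sum_{m=1}^N b_{\ell m}\,y_m^{\nu-s(\nu,m)}\quad\text{for }\ell=u(\nu),\qquad y^{\nu+1}_\ell=y^\nu_\ell\quad\text{for }\ell\ne u(\nu).
$$

**Condition 1.** The values $u(\nu)$ are independent and uniform on $\{1,\dots,N\}$.

**Condition 2.** The shifts satisfy $0\le s(\nu,m)\le\min(\nu,\bar s)$ and are functions of $u(0),\dots,u(\nu-1)$. These functions may depend on $B$ and $y^0$ in any way.

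**Condition 3.** The shift $s(\nu,m)=s(\nu)$ does not depend on $m$.

Condition 3 is Strikwerda's. Under it we say that step $\nu$ *reads* the state $y^{\nu-s(\nu)}$. For a given $\bar s$, the iteration is *stable* if $E\|y^\nu\|^2\to0$ for every $y^0$ and every admissible shift function. It is *unstable* if $E\|y^\nu\|$ is unbounded for some such choice.

Without Condition 3, randomization leaves the classical threshold in place.

**Theorem 2.1.** *Under Conditions 1 and 2, the iteration is stable for every $\bar s$ if $\rho(|B|)<1$. It is unstable if $\rho(|B|)\ge1+\delta$ and $\bar s\ge CN^2\log N$.*

To describe the effect of Condition 3, define the *first-return sums*
$$
f_k(\ell)=\sum_{m_1,\dots,m_{k-1}\ne\ell}b_{\ell m_1}b_{m_1m_2}\cdots b_{m_{k-1}\ell},\qquad f_1(\ell)=b_{\ell\ell},
$$
and, for $B\ne0$, the quantities
$$
\gamma(B)=\max_\ell\sum_{k\ge1}|f_k(\ell)|,\qquad 
\eta(B)=\sup_{k\ge1}\ \max_{\ell\ne m}\frac{|(B^k)_{\ell m}|}{\|B\|^k}.
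$$
By the renewal equation, $\rho(|B|)<1$ is equivalent to $\gamma(|B|)<1$. In $\gamma(B)$, paths of equal length are allowed to cancel. Our main result is the following.

**Theorem 2.2.** *Let $B$ be normal, let $\rho(B)$ and $\gamma(B)$ both differ from 1 by at least $\delta$, and let*
$$
CN\le\bar s\le e^{c/\eta(B)}.
$$
*Under Conditions 1, 2 and 3, the iteration is stable if*
$$
\rho(B)<1\quad\text{and}\quad\gamma(B)<1,
$$
*and is unstable otherwise.*

**Corollary 2.3.** *Assume Conditions 1, 2 and 3, and let $\max(N,\bar s)\le e^{c/\eta(B)}$. The iteration is stable if $B$ is symmetric and semidefinite with $\rho(B)\le1-\delta$. It is also stable for any $B$ with $\|B\|\le1/\sqrt2-\delta$, and the constant $1/\sqrt2$ cannot be increased.*

These statements are useful when $\eta(B)$ is small compared with $1/\log N$. If $|b_{\ell m}|\le L\|B\|/N$ for all $\ell,m$, as for discretized integral operators with bounded kernels, then the Cauchy–Schwarz inequality gives $\eta(B)\le L^2/N$.

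If $B$ is symmetric with a prescribed spectrum and Haar-distributed eigenvectors, then $\eta(B)\le6\sqrt{(\log N)/N}$ with probability tending to 1. Indeed, order the eigenvalues and let $\Pi_r$ project onto the first $r$ eigenvectors. Since $t^k$ has variation at most 2 on $[-1,1]$, summation by parts gives $\eta(B)\le2\max_{r,\ell\ne m}|(\Pi_r)_{\ell m}|$. Condition on row $\ell$ of the eigenvector matrix. Concentration on the sphere then gives $\Pr(|(\Pi_r)_{\ell m}|>t)\le2e^{-(N-1)t^2/2}$, and a union bound finishes the estimate.

**Example.** Let $H$ be a Hadamard matrix of order $N/2$, scaled to be orthogonal. For fixed $a,b>0$ with $a^2+b^2<1$, let
$$
B=\begin{pmatrix}aI&bH\\ bH^T&-aI\end{pmatrix}.\tag{2.1}
$$
Then $B^2=(a^2+b^2)I$, so $\rho(B)=\sqrt{a^2+b^2}$ and $\eta(B)\le\sqrt{2/N}$, while $\rho(|B|)=a+b\sqrt{N/2}$. Also $|f_1|=a$ and $|f_k|=b^2a^{k-2}$ for $k\ge2$. Thus $\gamma(B)=a+b^2/(1-a)$, and the condition of Theorem 2.2 is $a+b<1$.

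If $a+b<1$ and $N$ is large, the iteration is stable up to $\bar s=e^{c\sqrt N}$ with Condition 3, and unstable for $\bar s\ge CN^2\log N$ without it. Taking $a=b$ slightly above $1/2$ proves the sharpness claimed in Corollary 2.3.

The dependence of the shifts on the past is essential. If they satisfy Condition 3 and are fixed in advance, then $\|B\|<1$ gives convergence at once, because
$$
E\|y^{\nu+1}\|^2=qE\|y^\nu\|^2+N^{-1}E\|By^{\nu-s(\nu)}\|^2 .
$$
The example with $a+b>1$ shows that this conclusion is false under Condition 2.

Our general conditions use the following construction. A *peeling* of $B$ is a choice of sets $S_{\ell,k}\subset\{1,\dots,N\}$ for $1\le\ell\le N$ and $k\ge1$. It determines matrices by
$$
R_0=I,\qquad R_{k-1}B=F_k+R_k,
$$
where row $\ell$ of $F_k$ is supported in $S_{\ell,k}$ and row $\ell$ of $R_k$ is supported in its complement. Put
$$
G_n=\sum_{k=1}^n|F_k|,\qquad G=\sum_{k\ge1}|F_k|,\qquad \mu=\max_\ell\sum_{k\ge1}\max_m|(R_k)_{\ell m}|.
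$$
The rows of $F_k$ and $R_k$ have norm at most $\|B\|^k$, so the series converge when $\|B\|<1$. Taking every set to be $\{1,\dots,N\}$ gives $G=|B|$ and $\mu=0$.

**Theorem 2.4.** *There is an absolute constant $c_0>0$ with the following property. Suppose that $\|B\|<1$ and that some peeling has $\rho(G)<1$. Put $\kappa=\|(I-G)^{-1}\|_\infty/(1-\|B\|)$. If*
$$
\kappa\mu\log\big(\kappa(N+\bar s)\big)\le c_0,
$$
*then under Conditions 1, 2 and 3, $E\sup_{t\ge\nu}\|y^t\|^2$ tends to zero geometrically in $\nu$. In particular, the iteration is stable and converges almost surely.*

**Theorem 2.5.** *Suppose that some peeling has $|S_{\ell,k}|\le K$ for all $\ell,k$, and $\rho(G_n)\ge1+\delta$ for some $n$. Under Conditions 1, 2 and 3, the iteration is unstable if $\bar s\ge CnN^{K+2}\log^2(nN)$.*

## 3. Proof of Theorem 2.4.

The classical proof traps the iterates in nested boxes [3]. We use smaller convex sets. They are not preserved by arbitrary mixing of components, but they are nearly preserved by random mixing.

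The tool is Freedman's inequality [8], which was used against an adaptive adversary in a sampling problem in [2]. If martingale differences are bounded in absolute value by $D$, and their conditional variances sum to at most $V$, then their sum exceeds $\alpha>0$ with probability at most $\exp(-\alpha^2/(2V+2D\alpha))$. This is at most $e^{-L}$ when
$$
\alpha^2\ge4LV\quad\text{and}\quad\alpha\ge4LD.\tag{3.1}
$$

Let $\beta=\|B\|$, $\Gamma=\|(I-G)^{-1}\|_\infty$ and $p=(I-G)^{-1}\mathbf 1$. Then $Gp=p-\mathbf 1$ and $\mathbf 1\le p\le\Gamma\mathbf 1$. With an absolute constant $C_0\ge3$ to be chosen later, set
$$
X=\kappa(N+\bar s),\qquad L=C_0\log X,\qquad A=12\kappa\sqrt L,\qquad n=\lceil\kappa\log4A\rceil .
$$
Then $L\ge2$ and $\beta^nA\le1/4$.

Let $r_k$ be the vector with components $\max_m|(R_k)_{\ell m}|$. For $1\le k\le n$ define
$$
\alpha_k=48\kappa L\,r_k+\frac{\mathbf 1}{32n},\qquad 
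w_k=\frac{\mathbf 1}4+\sum_{i=k+1}^n|F_i|p+4\sum_{i=k}^n\alpha_i ,
$$
and let $\alpha_*=(1-\beta)A^2/4=3\Gamma A\sqrt L$. We take $c_0=1/(1536C_0)$. The hypothesis gives $\sum_k\alpha_k\le\mathbf 1/16$, and therefore
$$
|F_1|p+w_1\le p-\tfrac12\mathbf 1,\qquad w_k\le w_1\le\Gamma\mathbf 1.\tag{3.2}
$$
For $j=0,\dots,4$, let $\Omega_j$ be the set of vectors $y$ such that
$$
|y|\le p-\tfrac j8\mathbf 1,\qquad |R_ky|\le w_k-j\alpha_k\ \ (1\le k\le n),\qquad \|y\|^2\le A^2-j\alpha_*.\tag{3.3}
$$
These sets are symmetric and convex, and they decrease with $j$.

**Lemma 3.1.** *We have $B\Omega_0\subset\Omega_4$ and $\Omega_2\subset(1-\lambda)\Omega_1$, where $\lambda=1/(32n\kappa)$. The set $\Omega_1$ contains the Euclidean ball of radius $1/4$.*

**Proof.** Let $y\in\Omega_0$. Since $B=F_1+R_1$, (3.2) gives $|By|\le p-\frac12\mathbf 1$. For $k<n$,
$$
|R_kBy|\le|F_{k+1}|p+w_{k+1}=w_k-4\alpha_k .
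$$
Also $|R_nBy|\le\beta^{n+1}A\mathbf 1\le\frac14\mathbf 1=w_n-4\alpha_n$, and $\|By\|^2\le\beta A^2=A^2-4\alpha_*$. This proves the first inclusion.

The second follows from $\lambda p\le\frac18\mathbf 1$, $\lambda w_k\le\alpha_k$ and $2\lambda A^2\le\alpha_*$. The last assertion holds because all right sides in (3.3) are at least $1/4$ and the rows of $R_k$ have norm at most 1. ∎

The *window* at time $\nu$ consists of the states $y^t$ with $\max(0,\nu-\bar s)\le t\le\nu$. Put $T_0=\lceil NL\rceil$ and $T=T_0+\bar s$.

**Lemma 3.2.** *Condition on a history whose window lies in $\Omega_1$, and call the present time 0. Let $\tau$ be the first time at which $y^\tau\notin\Omega_0$. Then $\|y^\nu\|\le2A$ for $0\le\nu\le\tau$. With probability at least $1-4nNTe^{-L}$, we have $\tau>T$ and the window at time $T$ lies in $\Omega_2$.*

**Proof.** Let $z^\nu=By^{\nu-s(\nu)}$. This vector is determined before $u(\nu)$ is drawn, and step $\nu$ copies its component $u(\nu)$ into $y^\nu$. By Lemma 3.1, $z^\nu\in\Omega_4$ for $\nu<\tau$. The first assertion follows from $\|y^{\nu+1}\|^2\le\|y^\nu\|^2+\|z^\nu\|^2$.

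For $\nu\le\tau$, each component of $y^\nu$ is the corresponding component of $y^0$ or of an earlier $z^t$. So the first inequality in (3.3) holds with $j=1$. It holds with $j=4$ once every index has been drawn, and the probability that this has not happened by time $T_0$ is at most $Ne^{-L}$.

The rest of (3.3) consists of $2nN+1$ scalar inequalities $\varphi(y)\le w-j\alpha$, where $\varphi(y)$ is $\pm(R_ky)_\ell$ or $\|y\|^2$. Each $\varphi$ is a sum of functions of single components. Hence $\varphi(y^{\nu+1})-\varphi(y^\nu)$ has conditional mean $(\varphi(z^\nu)-\varphi(y^\nu))/N$. Let $\Delta_\nu$ be this increment minus its conditional mean when $\nu<\tau$, and zero otherwise. Put
$$
\xi_\nu=\sum_{t=0}^{\nu-1}q^{\nu-1-t}\Delta_t .
$$
For $\nu\le\tau$,
$$
\varphi(y^\nu)=q^\nu\varphi(y^0)+\frac1N\sum_{t=0}^{\nu-1}q^{\nu-1-t}\varphi(z^t)+\xi_\nu\le w-4\alpha+3q^\nu\alpha+\xi_\nu.\tag{3.4}
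$$

We apply Freedman's inequality to $\xi_\nu$ for fixed $\nu$, using $\sum_{i\ge0}q^{2i}\le N$.

- Let $\varphi=\pm(R_ky)_\ell$ and $r=(r_k)_\ell$. Before $\tau$ the increments are at most $2r\Gamma$ in size, and their conditional second moments are at most $r^2\|z^t-y^t\|^2/N$. So we may take $D=4r\Gamma$ and $V=4r^2A^2$. Since $\alpha\ge48\kappa Lr=4rA\sqrt L$, (3.1) holds.
- Let $\varphi=\|y\|^2$. The increments are at most $\Gamma^2$ in size, and their conditional second moments are at most $\Gamma^2(\|z^t\|^2+\|y^t\|^2)/N$. So we may take $D=2\Gamma^2$ and $V=2\Gamma^2A^2$. Since $\alpha=3\Gamma A\sqrt L$, (3.1) holds again.

Thus, except with probability $((2nN+1)T+N)e^{-L}\le4nNTe^{-L}$, every index is drawn by time $T_0$, and $\xi_\nu\le\alpha$ for every $\varphi$ and every $\nu\le T$. On this event $\tau\le T$ is impossible, since (3.4) would put $y^\tau$ in $\Omega_0$. For $T_0\le\nu\le T$ we have $q^\nu\le e^{-L}\le1/3$, and (3.4) gives $y^\nu\in\Omega_2$. ∎

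**Proof of Theorem 2.4.** Let $M_\nu$ be the least $M\ge0$ such that the window at time $\nu$ lies in $M\Omega_1$. If it vanishes, the error is zero from then on. Otherwise, starting from $\nu_0=0$, apply Lemma 3.2 at time $\nu_j$ to the process divided by $M_{\nu_j}$, and put $\nu_{j+1}=\nu_j+\min(\tau,T)$.

By the two lemmas, $M_{\nu_{j+1}}\le8AM_{\nu_j}$ always, and $M_{\nu_{j+1}}\le(1-\lambda)M_{\nu_j}$ on the favorable event. Hence
$$
EM_{\nu_{j+1}}^2\le\big(1-\lambda+256A^2nNTe^{-L}\big)EM_{\nu_j}^2 .
$$
The factor is at most $1-\lambda/2$ if $e^L\ge2^{14}A^2n^2\kappa NT$. Each of $A,n,\kappa,N,T$ is at most $XL$ times an absolute constant that does not depend on $C_0$. Since $e^L=X^{C_0}$ and $X\ge2$, the inequality holds for a sufficiently large absolute $C_0$.

For $\nu_j\le t\le\nu_{j+1}$ we have $\|y^t\|\le2AM_{\nu_j}$, and $1\le\nu_{j+1}-\nu_j\le T$. Therefore
$$
E\sup_{t\ge\nu}\|y^t\|^2\le4A^2M_0^2\sum_{j\ge\lfloor\nu/T\rfloor}(1-\lambda/2)^j .
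$$
This proves the theorem. ∎

## 4. Proofs of Theorems 2.5 and 2.1.

As in [11], we keep a stock of past states and assemble new states from them. Here the adversary must wait for the draws it needs. Tracking differences between pairs of states lets the process start from a single vector. In this section $\epsilon=\delta/3$, so that $(1-\epsilon)(1+\delta)>1$. Here and below, the sign of 0 is $+$.

**Proof of Theorem 2.5.** Suppose we are given a past state $v$, a set $S$ with $|S|\le K$, and past states $a_m$ for $m\in S$. We want to produce the state that equals $(Ba_m)_m$ at each $m\in S$ and agrees with $Bv$ elsewhere.

An *attempt* reads $v$ for $\lceil N\log2N\rceil$ steps, and then reads each $a_m$ for one step. It succeeds if every index is drawn in the first part and each $m\in S$ is drawn at the step reading $a_m$. This has probability at least $\frac12N^{-K}$. We allow $\lceil2N^K\log(2nN/\epsilon)\rceil$ attempts, so the construction fails with probability at most $\epsilon/(2nN)$. If a construction ever fails, all later shifts are set to zero.

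The process runs in rounds. A round begins with past states $a_m^+$ and $a_m^-$ for each $m$, and we write $\omega_m=(Ba_m^+-Ba_m^-)_m$. Fix $\ell$, and let both $v_{n+1}^\pm$ be the state at the beginning of the round. For $k=n,\dots,1$, construct $v_k^\pm$ as follows. Outside $S_{\ell,k}$ it agrees with $Bv_{k+1}^\pm$. At $m\in S_{\ell,k}$ it equals $(Ba_m^{\pm\sigma})_m$, where $\sigma$ is the sign of $(F_k)_{\ell m}$. With $d_k=v_k^+-v_k^-$, we get
$$
(R_{k-1}Bd_k)_\ell=(|F_k|\omega)_\ell+(R_kBd_{k+1})_\ell .
$$
Since $d_{n+1}=0$, it follows that $(Bd_1)_\ell=(G_n\omega)_\ell$. Do this for every $\ell$, and use $v_1^\pm$ as $a_\ell^\pm$ in the next round.

A round thus replaces $\omega$ by $G_n\omega$ with conditional probability at least $1-\epsilon$. It takes at most $T\le CnN^{K+2}\log^2(nN)$ steps. It reads only states of the present and preceding rounds, so its shifts are at most $2T$.

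To start, take a nonzero row vector $\pi\ge0$ with $\pi G_n=\rho(G_n)\pi$. For some $m$ with $\pi_m>0$, row $m$ of $G_n$ is nonzero, and hence $b_{mj}\ne0$ for some $j$. Choose $y^0$ with $(B-I)y^0=e_j$. In a preliminary round, construct $By^0=y^0+e_j$, using $S=\emptyset$. For each $\ell$, label these two states as $a_\ell^\pm$ so that $\omega_\ell=|b_{\ell j}|$. Then $\pi\omega>0$.

After $r$ further successful rounds, $\pi\omega$ has grown by a factor of at least $(1+\delta)^r$. So there is $c'>0$, independent of $r$, such that
$$
\sum_{\nu\le(r+1)T}E\|y^\nu\|\ge c'(1-\epsilon)^{r+1}(1+\delta)^r.\tag{4.1}
$$
The number of terms grows linearly in $r$, so the terms are unbounded. ∎

**Proof of Theorem 2.1.** Let $\rho(|B|)<1$. Almost surely every index is drawn infinitely often, so $y^\nu\to0$ by [6]. There is a positive vector $p$ with $|B|p\le p$ and $|y^0|\le p$, and then $|y^\nu|\le p$ for all $\nu$. Dominated convergence gives stability.

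Let $\rho(|B|)\ge1+\delta$. A round now begins with two past values $t_m^\pm$ of each component $m$, and $\omega_m=t_m^+-t_m^-$. For each $\ell$ and each sign, read the values $t_m^{\pm\operatorname{sgn}b_{\ell m}}$ until $\ell$ is drawn, allowing $\lceil N\log(2N/\epsilon)\rceil$ steps. The two values written at $\ell$ differ by $(|B|\omega)_\ell$, and they are used in the next round.

A round takes at most $T\le CN^2\log N$ steps and fails with probability at most $\epsilon$. To start, take $(B-I)y^0=\mathbf 1$ and read $y^0$ for $\lceil N\log(N/\epsilon)\rceil$ steps. With probability at least $1-\epsilon$, this gives $\omega=\mathbf 1$. Then (4.1) follows as before. ∎

## 5. Proof of Theorem 2.2.

For a fixed $\ell$, write $P=e_\ell e_\ell^T$, $Q=I-P$ and $f_k=f_k(\ell)=e_\ell^TB(QB)^{k-1}e_\ell$. The next lemma uses familiar arguments. The $f_k$ are the analogues of the first-return amplitudes of [9], and the last step is the one that gives the constant $1/\sqrt2$ in Bohr's problem for power series without a constant term [4].

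**Lemma 5.1.** *If $\|B\|\le\beta$ with $0<\beta<1$, then $|\sum_kf_k|\le\beta$ and $\sum_k|f_k|\le\beta/\sqrt{1-\beta^2}$.*

**Proof.** Let $v_k=(QB)^ke_\ell$. Then $Bv_{k-1}=f_ke_\ell+v_k$ is an orthogonal decomposition. For $v=\sum_{k\ge0}v_k$ and $f=\sum_kf_k$, we have $v=e_\ell+Qv$ and $Bv=fe_\ell+Qv$. So $f^2+\|Qv\|^2\le\beta^2(1+\|Qv\|^2)$, which gives the first bound.

Also $f_k^2+\|v_k\|^2\le\beta^2\|v_{k-1}\|^2$. Dividing by $\beta^{2k}$ and summing gives $\sum_k\beta^{-2k}f_k^2\le1$. The Cauchy–Schwarz inequality gives the second bound. ∎

To obtain instability with shifts of order $N$, we assemble states only approximately, and only in the mean.

**Lemma 5.2.** *Let $\|B\|\le1$ and $0<\epsilon\le1$. There is an integer $h$, depending only on $\epsilon$, with the following property. At a fixed time, let $y$ be the current state, and let $a$ and $v$ be past states selected on the basis of the history. By reading only $a$ and $v$ for $hN$ steps, one can reach a state $y'$ and select a state $v'$ on the way so that*
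$$
\|Ev'-PB\,Ea-QB\,Ev\|\le\epsilon M,\qquad\|Ey'-B\,Ev\|\le\epsilon M,
$$
*where $M=\max(\|Ey\|,\|Ea\|,\|Ev\|)$.*

**Proof.** Use $J$ blocks. Each consists of $tN$ steps reading $a$, followed by $tN$ steps reading $v$. Call a block good if $\ell$ is drawn in its first half and not in its second half. This has probability $(1-q^{tN})q^{tN}\ge4^{-t}/2$. Let $v'$ be the state at the end of the first good block, or $y'$ if there is none.

If there is a good block, then $v'_\ell=(Ba)_\ell$. Given which block is the first good one, each $m\ne\ell$ is drawn in its second half with probability at least $1-e^{-t}$, and then $v'_m=(Bv)_m$. Choose $t$ and then $J$, depending only on $\epsilon$, so that each component of $v'$ comes from its intended source with probability at least $1-\epsilon/4$. We may also require $e^{-t}\le\epsilon/4$.

In all cases $v'_m$ is copied from $y_m$, $(Ba)_m$ or $(Bv)_m$. The source is determined by the new draws, which are independent of $(y,a,v)$. By symmetry, the three probabilities are the same for all $m\ne\ell$. So $QEv'$ is a convex combination of $QEy$, $QB\,Ea$ and $QB\,Ev$, with weight at least $1-\epsilon/4$ on the last. It is therefore within $\epsilon M/2$ of $QB\,Ev$. The same argument applies to $PEv'$ and to $Ey'$. ∎

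**Proof of Theorem 2.2.** Since $B$ is normal, $\|B\|=\rho(B)$. Put $\beta=1-\delta$.

*Stability.* Assume only that $\|B\|\le\beta$, $\gamma(B)\le1-\delta$ and $\max(N,\bar s)\le e^{c/\eta(B)}$. Use the peeling $S_{\ell,k}=\{\ell\}$. Then $F_k$ is diagonal with entries $f_k(\ell)$, so $\rho(G)=\gamma(B)$ and $\kappa\le\delta^{-2}$. For $k\ge1$, the matrix $R_k$ has zero diagonal and equals $B^k-\sum_{j=1}^kF_jB^{k-j}$. Hence
$$
\mu\le(1+\gamma(B))\sum_{k\ge1}\eta(B)\beta^k\le2\eta(B)/\delta .
$$
Since $\log(\kappa(N+\bar s))\le C\log\max(N,\bar s)$, Theorem 2.4 applies when $c$ is small enough.

*Instability when $\rho(B)\ge1+\delta$.* Let $T=\lceil N\log(4/\delta)\rceil$ and $s(\nu)=\nu\bmod T$. Then
$$
Ey^{(r+1)T}=\big(q^TI+(1-q^T)B\big)Ey^{rT}.
$$
As $q^T\le\delta/4$, this matrix has spectral radius at least $(1-\delta/4)(1+\delta)-\delta/4>1$. So the mean is unbounded for some $y^0$.

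*Instability when $\|B\|\le\beta$ and $\gamma(B)\ge1+\delta$.* Choose $\ell$ with $\sum_k|f_k|=\gamma(B)$, and let $\sigma_k$ be the sign of $f_k$. Put
$$
\Lambda=4/\delta^2,\qquad\Lambda'=(\Lambda+1)/\delta,\qquad\theta=\delta/(2\Lambda').
$$
Choose $n\ge2$ and then $\epsilon>0$, depending only on $\delta$, so that
$$
2\beta^{n-1}/\delta+(n+1)9^n\epsilon\le\theta.
$$

A round begins with two selected past states $a^\pm$. Set $v_{n+1}^\pm=a^+$. First for the sign $+$ and then for the sign $-$, obtain $v_k^\pm$ for $k=n,\dots,1$ by applying Lemma 5.2 with $a=a^{\pm\sigma_k}$ and $v=v_{k+1}^\pm$. The states $v_1^\pm$ serve as $a^\pm$ in the next round. A round takes exactly $2nhN$ steps, so all shifts are at most $4nhN\le CN$.

At the beginning of a round, let $M$ be the largest norm among the means of $a^+$, $a^-$ and the current state. Define $\zeta$ and $\omega$ by $(B\,Ea^\pm)_\ell=\zeta\pm\omega$, so that $|\zeta|+|\omega|\le M$. We claim that the inequalities
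$$
\omega>0,\qquad|\zeta|\le\Lambda\omega,\qquad M\le\Lambda'\omega\tag{5.1}
$$
pass from each round to the next, while $\omega$ grows by a factor of at least $1+\delta/2$.

Each use of Lemma 5.2 multiplies the largest norm of the means involved by at most 3. So every error in that lemma during the round is at most $9^n\epsilon M$. Up to such an error,
$$
Ev_k^\pm=(\zeta\pm\sigma_k\omega)e_\ell+QB\,Ev_{k+1}^\pm .
$$
Iterate this relation and use $\|QB\|\le\beta$. For $k=1,2$, we find that $Ev_k^\pm$ differs from
$$
\sum_{j\ge k}(\zeta\pm\sigma_j\omega)(QB)^{j-k}e_\ell
$$
by at most $(2\beta^{n-1}/\delta+n9^n\epsilon)M$. This sum has norm at most $(|\zeta|+\omega)/\delta$. For $k=1$, applying $e_\ell^TB$ to it gives $\zeta\sum_jf_j\pm\gamma(B)\omega$. Finally, the mean of the last state of the round is within $9^n\epsilon M$ of $B\,Ev_2^-$.

By these estimates and Lemma 5.1, the quantities for the next round satisfy
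$$
\omega'\ge(1+\delta)\omega-\theta M,\qquad|\zeta'|\le|\zeta|+\theta M,\qquad M'\le(|\zeta|+\omega)/\delta+\theta M .
$$
By (5.1), $\theta M\le\delta\omega/2$. Hence
$$
\omega'\ge(1+\delta/2)\omega,\qquad|\zeta'|\le(\Lambda+\delta/2)\omega\le\Lambda\omega',\qquad M'\le(\Lambda'+\delta/2)\omega\le\Lambda'\omega',
$$
which proves the claim.

It remains to reach (5.1) from a single vector. Let $g=B^Te_\ell$. Since $|f_k|\le\|g\|\beta^{k-1}$ and $\sum_k|f_k|>1$, we have $\|g\|\ge\delta$. Choose $y^0$ with $(B-I)y^0=g/\|g\|$, so that $\|y^0\|\le1/\delta$. Read $y^0$ for $N$ steps, and put $a^-=y^0$ and $a^+=y^N$. Then $Ea^+=q^Ny^0+(1-q^N)By^0$. Thus $|\zeta|\le M\le1/\delta$ and $2\omega=(1-q^N)\|g\|\ge\delta/2$, so (5.1) holds.

At the end of a round, $\omega\le\max\|Ea^\pm\|$, and this is at most the sum of $E\|y^\nu\|$ over the times of that round. The rounds have fixed length and $\omega$ grows geometrically, so the iteration is unstable. ∎

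**Proof of Corollary 2.3.** If $B$ is positive semidefinite, then $f_1\ge0$, and for $k\ge2$,
$$
f_k=(QBe_\ell)^T(QBQ)^{k-2}(QBe_\ell)\ge0 .
$$
Lemma 5.1 gives $\gamma(B)\le1-\delta$. The negative semidefinite case follows from $\gamma(-B)=\gamma(B)$. If $\|B\|\le1/\sqrt2-\delta$, the same lemma gives $\gamma(B)\le\sqrt2\|B\|\le1-\delta$. In each case the stability argument above applies. Sharpness was shown with (2.1). ∎

## 6. Conclusions and Discussion.

With random updates and adaptive delays, a global memory changes the condition for convergence. Neither end of the range of delays in Theorem 2.2 can be moved far.

At the lower end, $\|B\|^2(1+\bar s/N)<1$ implies stability, even without Condition 3. To see this, let $z^\nu$ be $B$ times the vector read at step $\nu$, and put $Y_\nu=E\|y^\nu\|^2$, $Z_\nu=E\|z^\nu\|^2$ and $\nu'=\max(0,\nu-\bar s)$. Every value read was present at time $\nu'$ or has been written since. Hence
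$$
Z_\nu\le\|B\|^2\Big(Y_{\nu'}+\frac1N\sum_{t=\nu'}^{\nu-1}Z_t\Big),\qquad Y_{\nu+1}=qY_\nu+\frac{Z_\nu}N .
$$
By induction both sequences are bounded by $Y_0$, and taking upper limits shows that they tend to zero. So if $\|B\|\le1-\delta$, the quantity $\gamma(B)$ plays no role for $\bar s\le\delta N$.

At the upper end, take the matrix (2.1) with $N$ large, and peel $K=\lceil\sqrt{2N}/b\rceil$ nonzero off-diagonal entries from each row. Then $\rho(G_1)\ge2$, and Theorem 2.5 gives instability with $\log\bar s=O(\sqrt N\log N)$. The exponent $c/\eta(B)$ therefore cannot be increased in general by more than a factor of order $\log N$. With $K=N$ and $n=1$, Theorem 2.5 also shows that every fixed matrix with $\rho(|B|)>1$ becomes unstable once $\bar s$ is large enough. This is the counterpart of Strikwerda's theorem for random updates.

Theorems 2.4 and 2.5 give information when $\eta(B)$ is not small. Let $\|B\|\le1-\delta$, and at each stage peel the $K$ entries of largest modulus from each row. Then $\mu\le\|G\|_\infty/K$. If all row sums of $G$ are at most $1-\delta$, the iteration is stable when $N+\bar s\le e^{cK}$. If all are at least $1+\delta$, then those of $G_n$ are at least $1+\delta/2$ for some $n\le C\log N$, and the iteration is unstable when $\bar s\ge CN^{K+3}$. For circulant matrices, with ties broken cyclically, all the row sums are equal, so one number governs both conclusions.

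Three questions remain. We do not know the exact criterion for nonnormal matrices with $\rho(B)<1\le\|B\|$. Our instability results concern the expected error, and we have not determined the threshold for almost sure convergence. Finally, it would be of interest to close the factor $\log N$ between the two bounds on $\log\bar s$.
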